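# A Short Proof of the Two-Activity Convex Hull Characterization for Fixed-Charge Problems under Nested Constraints, and an Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover and Sherali (2005) derived nested valid inequalities for a dynamic fixed-charge set with $n$ activities. For $n=2$ they proved, by a case analysis of vertices, that one such inequality and the variable bounds describe the convex hull. We prove this theorem under the same assumptions by writing each point of the proposed polytope as an explicit convex combination of four feasible points. We also prove the validity of the nested inequalities without induction. For general $n$, under the same assumptions, we show that these inequalities and the variable bounds describe the convex hull if and only if the last inequality has no negative coefficient on a binary variable.

**Keywords:** fixed-charge problems, capacitated lot-sizing, nested constraints, valid inequalities, convex hull

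Complete linear descriptions of fixed-charge sets are best understood when the capacities are uniform or absent. Padberg, van Roy, and Wolsey (1985) introduced flow cover inequalities and obtained the convex hull of the single-node flow set with equal capacities. Barany, van Roy, and Wolsey (1984) obtained the convex hull for uncapacitated lot-sizing. For unequal capacities, large families of valid inequalities are available, including the submodular inequalities of Wolsey (1989) and their explicit forms in Atamtürk and Muñoz (2004) and Atamtürk, Tezel, and Küçükyavuz (2017).

Glover and Sherali (2005), cited below as GS, considered the set $X_n$ of points $(x,y)\in R^n\times\{0,1\}^n$ that satisfy

$$0\le x_j\le \alpha_jy_j,\quad j=1,\dots,n, \tag{1a}$$

$$\sum_{j=1}^k x_j\le\beta_k,\quad k=2,\dots,n. \tag{1b}$$

This is a single-item capacitated lot-sizing set with the periods listed in reverse. Put $\beta_0=0$ and $\beta_1=\alpha_1$. Throughout we make the assumptions of GS, namely that $n\ge2$, every $\alpha_j$ is positive, and

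$$\max\{\alpha_k,\beta_{k-1}\}\le\beta_k<\alpha_k+\beta_{k-1},\quad k=2,\dots,n. \tag{2}$$

The convex hull theorem that GS present as new is their Proposition 3, which describes $\operatorname{conv}(X_2)$. Their proof examines the constraints that can be active at a vertex. After symmetry it has six subcases, one of which branches four more ways. Their second derivation, in their Proposition 7, calls on Proposition 3 for one inclusion. We know of no other published proof for unequal capacities.

The proof given here rests on one observation. When the cut is written in terms of unused capacities, it says that there is enough slack to absorb the overload incurred while both activities are open. Dividing that overload between the two activities gives the required convex combination at once.

Section 1 rewrites the nested inequalities in this way and proves them. Section 2 contains the proof of the convex hull theorem and can be read on its own. Section 3 extends the construction to general $n$ under a sign condition, and Section 4 comments on higher dimensional representations. No proof relies on a result of GS or of any other cited paper.

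## 1. The nested inequalities in terms of slacks

For indices from $1$ to $n$, define

$$u_j=\alpha_jy_j-x_j,\qquad \delta_i=\beta_{i-1}+\alpha_i-\beta_i,\qquad q_i=1-\sum_{j\le i}(1-y_j).$$

Thus $u_j$ is the slack in the upper bound of (1a). We have $\delta_1=0$, and (2) gives $0<\delta_i\le\alpha_i$ for $i\ge2$. By telescoping,

$$\sum_{i\le k}\delta_i=\sum_{j\le k}\alpha_j-\beta_k,\quad k=0,\dots,n. \tag{3}$$

**Proposition 1** (GS, Propositions 1 and 2). For $k=1,\dots,n$, every point of $X_n$ satisfies

$$\sum_{i\le k}\delta_iq_i\le\sum_{j\le k}u_j. \tag{4}$$

Equivalently,

$$\sum_{j\le k}x_j\le\beta_k-\sum_{j\le k}\pi_j^k(1-y_j),\qquad\text{where }\ \pi^k_j=\alpha_j-\sum_{i=j}^k\delta_i. \tag{5}$$

**Proof.** Let $t\in\{0,\dots,k\}$ be the largest index with $y_1=\dots=y_t=1$. Then $q_i=1$ for $i\le t$ and $q_i\le0$ for $t<i\le k$. Hence, by (3) and (1),

$$\sum_{i\le k}\delta_iq_i\le\sum_{i\le t}\delta_i=\sum_{j\le t}\alpha_j-\beta_t\le\sum_{j\le t}u_j\le\sum_{j\le k}u_j.$$

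Substituting the definitions of $u_j$ and $q_i$ into (4) and using (3) gives (5). This substitution is reversible and holds for all real $(x,y)$. □

Inequality (5) is exactly inequality (10) of GS. Its constant term is $\pi_0^k=\beta_k-\sum_{j\le k}\pi_j^k=\sum_{i\le k}(i-1)\delta_i$, which is their identity (11). The closed forms also give

$$\pi_j^k=\pi_j^{k-1}-\delta_k\ \ (j<k),\qquad \pi_k^k=\beta_k-\beta_{k-1},\qquad \pi_0^k=\pi_0^{k-1}+(k-1)\delta_k.$$

These are their recursions, and the values at $k=2$ agree with theirs.

**Remark 1.** Raising a variable $y_j$ from 0 to 1 keeps a point in $X_n$. Therefore (5) remains valid when any of the terms $\pi_j^k(1-y_j)$ are deleted. Keeping only the term $j=k$ gives Proposition 4 of GS. Keeping also the term $j=k-1$, when its coefficient $\beta_k-\beta_{k-2}-\alpha_k$ is positive, gives the stronger cut of their Proposition 5. Keeping all terms with positive coefficients gives an inequality of the submodular type of Wolsey (1989). We do not claim any of these inequalities as new.

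## 2. A direct proof of the convex hull characterization for $n=2$

Let $Z_2$ be the set of points $(x_1,x_2,y_1,y_2)$ with $0\le x_j\le\alpha_jy_j$ and $0\le y_j\le1$ for $j=1,2$, and

$$x_1+x_2\le(\beta_2-\alpha_2)y_1+(\beta_2-\alpha_1)y_2+(\alpha_1+\alpha_2-\beta_2).$$

With $\delta=\alpha_1+\alpha_2-\beta_2$ and $u_j=\alpha_jy_j-x_j\ge0$, the last inequality reads

$$\delta\,(y_1+y_2-1)\le u_1+u_2. \tag{6}$$

Assumption (2) says that $0<\delta\le\alpha_j\le\beta_2$ for $j=1,2$.

**Proposition 2** (GS, Proposition 3). Under (2), $\operatorname{conv}(X_2)=Z_2$.

**Proof.** For binary $y$, the left side of (6) is nonpositive unless $y=(1,1)$, and there (6) is $x_1+x_2\le\beta_2$. Hence $\operatorname{conv}(X_2)\subseteq Z_2$.

Conversely, let $(x,y)\in Z_2$ and put $p=\max\{0,\,y_1+y_2-1\}$, so that $\delta p\le u_1+u_2$. Split $\delta=d_1+d_2$ into nonnegative parts in the ratio $u_1:u_2$ (arbitrarily if both slacks vanish). Then $pd_j\le u_j$. The convex combination

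$$
\begin{aligned}
&p\,(\alpha_1-d_1,\ \alpha_2-d_2,\ 1,\ 1)+(y_1-p)\,(\alpha_1,0,1,0)\\
&\qquad+(y_2-p)\,(0,\alpha_2,0,1)+(1-y_1-y_2+p)\,(0,0,0,0)
\end{aligned} \tag{7}
$$

equals $(\alpha_1y_1-pd_1,\ \alpha_2y_2-pd_2,\ y_1,\ y_2)$. Its four points lie in $X_2$, because $0\le d_j\le\alpha_j\le\beta_2$ and $\alpha_1+\alpha_2-\delta=\beta_2$.

For $j=1,2$, we have $0\le x_j=\alpha_jy_j-u_j\le\alpha_jy_j-pd_j$. Multiplying the $j$th coordinate of all four points by a suitable common factor in $[0,1]$ therefore turns (7) into $(x,y)$, and it keeps the points in $X_2$. □

**Remark 2.** The weights in (7) are the classical ones that give two events of probabilities $y_1$ and $y_2$ the least possible overlap. They underlie the convex envelope of $y_1y_2$ (McCormick, 1976). GS use the bound $y_1y_2\ge y_1+y_2-1$ to derive the cut. Here, attaining that bound and splitting $\delta$ proves that the cut is sufficient.

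**Example 1.** Take $\alpha=(6,7)$ and $\beta_2=10$, so that $\delta=3$. The point $(4,\tfrac{17}4,\tfrac34,\tfrac34)\in Z_2$ has $p=\tfrac12$ and $u=(\tfrac12,1)$. Hence $d=(1,2)$, and (7) expresses the point as

$$\tfrac12(5,5,1,1)+\tfrac14(6,0,1,0)+\tfrac14(0,7,0,1).$$

## 3. Convex hull characterization for general $n$ under a sign condition

GS show by example that the nested inequalities need not give the convex hull when $n=3$. The construction above identifies when they do. Let

$$Z_n=\{(x,y):\ 0\le x_j\le\alpha_jy_j\ \text{ and }\ 0\le y_j\le 1\ \text{ for all } j,\ \text{ and (4) holds for } k=2,\dots,n\}.$$

As with $Z_2$, the rows (1b) are not part of this definition. The necessity statement below concerns $Z_n$ as defined, without those rows.

We shall encode a convex combination by subsets of $[0,1)$. This method is due to Zuckerberg (2016), and was developed by Gupte et al. (2019) and, for mixed-integer sets, by Bärmann and Schneider (2021). Placing intervals end to end modulo 1 is the systematic sampling of Madow (1949). Nested products of binary variables are studied in a matroid setting by Fischer, Fischer, and McCormick (2018). We have not seen the following statement in the literature.

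**Proposition 3.** Under (2), $\operatorname{conv}(X_n)=Z_n$ if and only if $\pi_j^n\ge0$ for $j=1,\dots,n$.

**Proof.** Suppose first that $\pi_t^n<0$ for some $t$. Set $x_t=y_t=0$ and $y_j=1$ for $j\ne t$. Set $x_j=\alpha_j-\delta_j$ for $j<t$ and $x_j=\alpha_j$ for $j>t$. Then $u_i=\delta_iq_i$ for every $i$, so this point lies in $Z_n$ and satisfies each inequality (4) with equality. By (5), $\sum_jx_j=\beta_n-\pi_t^n>\beta_n$. Thus the point is not in $\operatorname{conv}(X_n)$.

Now suppose that every $\pi_j^n\ge0$. Proposition 1 gives $\operatorname{conv}(X_n)\subseteq Z_n$. For the reverse inclusion, fix $(x,y)\in Z_n$ and put $p_i=\max\{0,q_i\}$.

*Splitting the overloads.* Since $q_1\ge\dots\ge q_n$, for each $k$ there is a $t\in\{0,\dots,k\}$ with

$$\sum_{i\le k}\delta_ip_i=\sum_{i\le t}\delta_iq_i\le\sum_{j\le t}u_j\le\sum_{j\le k}u_j.$$

Regard $u_j$ as a supply that arrives at time $j$, and $\delta_ip_i$ as a demand at time $i$. The display shows that the demands can be served in order without a shortage. If $p_i>0$, let $p_id_{ji}$ be the amount of supply $j$ given to demand $i$. If $p_i=0$, let $d_{ii}=\delta_i$ and $d_{ji}=0$ for $j<i$. The numbers $d_{ji}\ge0$, defined for $j\le i$, then satisfy

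$$\sum_{j\le i}d_{ji}=\delta_i\ \text{ for each } i,\qquad \sum_{i\ge j}p_id_{ji}\le u_j\ \text{ for each } j. \tag{8}$$

*Choosing the binary vectors.* Let $s_j=\sum_{i\le j}(1-y_i)$, with $s_0=0$, and draw $\tau$ uniformly from $[0,1)$. Set $\eta_j=0$ if $\tau$ lies in $[s_{j-1},s_j)$ modulo 1, and $\eta_j=1$ otherwise. Then $E[\eta_j]=y_j$. The product $P_i=\eta_1\cdots\eta_i$ equals 1 exactly when $\tau\ge s_i$, so $E[P_i]=p_i$.

*Choosing the flows.* Set

$$\xi_j=\alpha_j\eta_j-\sum_{i\ge j}d_{ji}P_i.$$

For $i\ge j$ we have $P_i\le\eta_j$ and $d_{ji}\le\delta_i$. Hence $0\le\pi_j^n\eta_j\le\xi_j\le\alpha_j\eta_j$. Moreover, by (8),

$$\sum_{j\le k}(\alpha_j\eta_j-\xi_j)\ge\sum_{i\le k}\delta_iP_i\ge\sum_{i\le k}\delta_i\Big(1-\sum_{j\le i}(1-\eta_j)\Big).$$

So $(\xi,\eta)$ satisfies (4), and therefore (5). As $\pi_j^k\ge\pi_j^n\ge0$, it follows that $\sum_{j\le k}\xi_j\le\beta_k$. Thus $(\xi,\eta)$ takes finitely many values, all of them in $X_n$.

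Finally, (8) gives $E[\xi_j]\ge\alpha_jy_j-u_j=x_j\ge0$. Multiplying each $\xi_j$ by a suitable constant in $[0,1]$ keeps all values in $X_n$ and makes their mean equal to $(x,y)$. □

For $n=2$ the coefficients are $\beta_2-\alpha_2$ and $\beta_2-\alpha_1$, so the sign condition already follows from (2). For $n\ge3$ it is an additional restriction.

**Example 2.** Let $\alpha=(6,7,8)$ and $\beta_2=10$. If $\beta_3=16$, then $\pi^3=(1,2,6)$. The convex hull is therefore given by the variable bounds together with

$$x_1+x_2\le3y_1+4y_2+3,\qquad x_1+x_2+x_3\le y_1+2y_2+6y_3+7.$$

If $\beta_3=11$, which is the instance used by GS, then $\pi^3=(-4,-3,1)$ and the condition fails. Their Example 2 asserts without proof that adding $x_1+x_2+x_3\le10+y_3$ then yields the convex hull. That assertion is incorrect. The point $x=(6,0,\tfrac{32}7)$, $y=(1,0,\tfrac47)$ satisfies their whole system. It violates $x_1+x_3\le3y_1+5y_3+3$, which is the valid cut (6) for activities 1 and 3 with joint capacity 11.

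## 4. Higher dimensional representations

Decomposition (7) also proves Proposition 7 of GS. That result says that $Z_2$ is the projection onto $(x,y)$ of the system

$$
\begin{gathered}
0\le x_j-w_j\le\alpha_j(y_j-p),\qquad 0\le w_j\le\alpha_jp,\qquad p\le y_j\qquad(j=1,2),\\
w_1+w_2\le\beta_2p,\qquad y_1+y_2-1\le p,\qquad 0\le p\le 1.
\end{gathered}
$$

Given a point of $Z_2$, take $p$ as in (7), and let $w$ be the contribution of the first term of (7) to $x$ after scaling. Conversely, the system implies the variable bounds and $u_j\ge\alpha_jp-w_j$. Summing gives $u_1+u_2\ge\delta p$, and hence (6).

For arbitrary $n$, with no sign condition, GS obtain a higher dimensional description by repeated use of the theorem of Balas (1998) on unions of polytopes. The standard one-step form of that construction is as follows. A point $(x,y)$ lies in $\operatorname{conv}(X_n)$ exactly when there are $\lambda_v\ge0$ and $w^v\in R^n$, for $v\in\{0,1\}^n$, such that

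$$\sum_v\lambda_v=1,\qquad (x,y)=\sum_v(w^v,\lambda_vv),\qquad 0\le w_j^v\le\alpha_jv_j\lambda_v,\qquad\sum_{j\le k}w_j^v\le\beta_k\lambda_v$$

for all $v$, $j$, and $k$. In one direction, group the terms of a convex combination by their binary parts. In the other, $\lambda_v=0$ forces $w^v=0$, while $\lambda_v>0$ gives $(w^v/\lambda_v,v)\in X_n$. We claim no novelty for this exponential description.

Proposition 3 replaces it by $n-1$ cuts in the original variables when the sign condition holds. We leave open how far the splitting argument can be carried when some coefficients are negative and further inequalities are admitted.

## References

Atamtürk, A. and J.C. Muñoz. (2004). "A Study of the Lot-Sizing Polytope." *Mathematical Programming* 99, 443–465.

Atamtürk, A., B. Tezel, and S. Küçükyavuz. (2017). "Path Cover and Path Pack Inequalities for the Capacitated Fixed-Charge Network Flow Problem." arXiv:1705.05920.

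Balas, E. (1998). "Disjunctive Programming: Properties of the Convex Hull of Feasible Points." *Discrete Applied Mathematics* 89, 3–44.

Barany, I., T.J. van Roy, and L.A. Wolsey. (1984). "Uncapacitated Lot Sizing: The Convex Hull of Solutions." *Mathematical Programming Study* 22, 32–43.

Bärmann, A. and O. Schneider. (2021). "Set Characterizations and Convex Extensions for Geometric Convex-Hull Proofs." arXiv:2101.09267.

Fischer, A., F. Fischer, and S.T. McCormick. (2018). "Matroid Optimisation Problems with Nested Non-linear Monomials in the Objective Function." *Mathematical Programming* 169, 417–446.

Glover, F. and H.D. Sherali. (2005). "Some Classes of Valid Inequalities and Convex Hull Characterizations for Dynamic Fixed-Charge Problems under Nested Constraints." *Annals of Operations Research* 140, 215–233.

Gupte, A., T. Kalinowski, F. Rigterink, and H. Waterer. (2019). "Extended Formulations for Convex Hulls of Some Bilinear Functions." arXiv:1702.04813.

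Madow, W.G. (1949). "On the Theory of Systematic Sampling, II." *Annals of Mathematical Statistics* 20, 333–354.

McCormick, G.P. (1976). "Computability of Global Solutions to Factorable Nonconvex Programs: Part I. Convex Underestimating Problems." *Mathematical Programming* 10, 147–175.

Padberg, M.W., T.J. van Roy, and L.A. Wolsey. (1985). "Valid Linear Inequalities for Fixed Charge Problems." *Operations Research* 33(4), 842–861.

Wolsey, L.A. (1989). "Submodularity and Valid Inequalities in Capacitated Fixed Charge Networks." *Operations Research Letters* 8, 119–124.

Zuckerberg, M. (2016). "Geometric Proofs for Convex Hull Defining Formulations." *Operations Research Letters* 44, 625–629.
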